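# Optimal Update Logics under Denial-of-Service at Fast Sampling Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Denial-of-Service (DoS) a disturbance-free linear process with a sample-and-hold actuator can withstand, when the control law and the update logic may be any deterministic causal rules. DoS intervals last at least $\tau_*$ and fill at most a fraction $1/\tau$ of the time on average. Transmission attempts are at least $\Delta_1$ apart after a failure and $\Delta_2$ apart after a success. Consider a stabilizable single-input process with $\nu$ poles in the closed right half-plane and an unbounded step response. For small $\Delta_2$, bounded $\Delta_1/\Delta_2$, and $\tau_*$ outside a discrete set, exponential stability is achievable if and only if $\tau>1+\nu\Delta_2/\tau_*+\Delta_1/(\tau\tau_*)$. If only the average attempt rate is limited, with bursts of $\nu+1$ attempts allowed, then adapting the sampling to DoS divides the critical value of $\tau-1$ by a factor that tends to $\nu+1$ at high rates. Multi-input versions are given.

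## 1. Introduction

When a feedback loop is closed over a network, a jammer can force the actuator to keep an outdated input. The designer can respond through the control law, and also through the logic that decides when to transmit.

De Persis and Tesi (2013) proposed a framework for this situation in which the jamming strategy is unknown. Each DoS interval lasts at least $\tau_*$, and DoS occupies at most a fraction $1/\tau$ of the time on average. They call a logic *resilient* if it changes its sampling rate when communication is lost. Their time-driven logic passes from a period $\Delta_2$ to a period $\Delta_1\le\Delta_2$. They prove stability for $\tau>c\,(1+\Delta_1/\tau_*)$, where $c>1$ depends on the process and the design.

This paper asks what such adaptation is worth, and which logic is best. We give two answers for disturbance-free processes and deterministic causal policies. They are described here for a stabilizable single-input process with $\nu$ poles in the closed right half-plane and an unbounded step response.

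The first answer is an exact threshold (Theorem 1). Let $\Delta_1,\Delta_2$ be lower bounds on the waiting times after a failure and after a success. For small $\Delta_2$, bounded $\Delta_1/\Delta_2$, and all but isolated values of $\tau_*$, exponential stability is achievable if and only if

$$
\tau>1+\frac{\nu\Delta_2}{\tau_*}+\frac{\Delta_1}{\tau\,\tau_*}. \tag{1}
$$

A static gain attains this bound, together with a logic that pauses after a first failure. No nonlinear, dynamic, event-triggered or self-triggered scheme improves on it.

The second answer concerns a limit $R$ on the average attempt rate (Theorem 2). As $R\to\infty$, the critical value of $\tau-1$ is asymptotic to $(\nu+1)/(R\tau_*)$ for schedules that ignore DoS. It is asymptotic to $1/(R\tau_*)$ for adaptive logics that may send bursts of $\nu+1$ attempts. The gain comes from sampling faster after a *success*. Logics that sample fastest during DoS gain nothing at this order.

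The main difficulty is necessity. Near the threshold the attacker cannot afford to block every packet, so the packets that get through must be shown to be insufficient, whatever they contain.

Previous contributions address related questions. Shisheh Foroush and Martínez (2012) treat periodic jamming, and De Persis and Tesi (2015) give sufficient conditions under frequency and duration constraints. Chitour and Sigalotti (2010) exhibit obstructions for constant gains under intermittent actuation. The closest work is that of Feng and Tesi (2016, 2017). The first of these papers obtains an optimal bound for periodic transmissions by placing a predictor at the actuator, and its converse is the attack that blocks every packet. The second gives sufficient conditions for a remote controller with an actuator buffer. Here the actuator is a plain hold, the schedule is optimized, and the converse covers every deterministic policy.

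Our sufficiency proof uses two known ideas: counting time to guarantee consecutive successes (Feng and Tesi, 2017, Remark 4), and deadbeat control. Liu et al. (2021) use deadbeat control under DoS, in a model where attacks do not interrupt a deadbeat sequence. Our converse exploits such interruptions, through a form of the peaking phenomenon (Sussmann and Kokotović, 1991).

Section 2 formulates the problem, Section 3 derives the exact threshold, and Section 4 treats rate budgets. Proofs are in Appendix A. Appendix B extends Theorem 2 to generic multi-input processes.

## 2. Framework and problem overview

The process is

$$
\dot x=Ax+Bu,\qquad u\in\mathbb R^m .
$$

Control values $v_k$ are sent at instants $0\le t_0<t_1<\cdots$, called *attempts*, which have no finite accumulation point. A DoS sequence is a finite or infinite sequence of disjoint intervals $H_j=[h_j,h_j+\tau_j[$ with $h_j\ge0$. An attempt fails if it lies in some $H_j$, and succeeds otherwise. The actuator applies the last value received, and zero before the first one. Let $\Xi(t)=[0,t]\cap\bigcup_jH_j$, and fix $\tau_*>0$.

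**Assumption 1** (De Persis and Tesi, 2013). For all $j$ and all $t\ge0$,

$$
\tau_j\ge\tau_*,\qquad |\Xi(t)|\le\kappa+t/\tau .
$$

The set of such DoS sequences is denoted by $\mathcal D(\kappa,\tau)$. □

**Definition 1.** A *policy* chooses $(t_k,v_k)$, or stops transmitting, as a function of $x(0)$ and of the outcomes of the earlier attempts. It *tolerates* $\tau$ if for every $\kappa\ge0$ there are $\alpha,\omega>0$ such that $\|x(t)\|\le\alpha e^{-\omega t}\|x(0)\|$ for all $t$, all $x(0)$, and all DoS sequences in $\mathcal D(\kappa,\tau)$. □

Since there are no disturbances, this definition includes logics that monitor the state continuously. A policy learns about DoS only through the outcomes of its attempts.

### 2.1 Problem overview

We seek the values of $\tau$ that some policy tolerates under a given sampling constraint. Let $\xi\in\mathbb R^n$, $n\ge1$, be the modal component of $x$ associated with the eigenvalues of $A$ in the closed right half-plane. It obeys $\dot\xi=A_0\xi+B_0u$. Put $\Gamma_k=[B_0,\ A_0B_0,\ \dots,\ A_0^{k-1}B_0]$.

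**Assumption 2.** (i) $n=\nu m$ for an integer $\nu$, and $\Gamma_\nu$ is invertible. (ii) The response from rest to every nonzero constant input is unbounded. □

Let $C$ consist of the last $m$ rows of $\Gamma_\nu^{-1}$, and define

$$
y=C\xi,\qquad g(s)=C\int_0^se^{A_0t}B_0\,dt .
$$

We call $\tau_*$ *regular* if $g(\tau_*)$ is invertible.

**Remark 1.** For $m=1$, condition (i) is stabilizability. Condition (ii) then fails only if all eigenvalues of $A_0$ are simple, nonzero and purely imaginary.

The function $g$ is analytic and $g(s)=s^\nu I/\nu!+O(s^{\nu+1})$, so non-regular values are isolated. There are none if $m=1$ and $A_0$ has real spectrum. Indeed, $Ce^{A_0t}B_0$ then has Laplace transform $1/\det(sI-A_0)$ and is a convolution of positive exponentials. □

Let $p=0$ if $A$ has no eigenvalue on the imaginary axis, and $p=1$ otherwise. A DoS sequence *defeats* a policy from $x(0)$ if $t^p\|x(t)\|$ does not tend to zero.

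## 3. Main results

A policy is called *$(\Delta_1,\Delta_2)$-admissible* if $t_{k+1}-t_k\ge\Delta_1$ after each failure and $t_{k+1}-t_k\ge\Delta_2$ after each success, where $\Delta_1,\Delta_2>0$.

Put $W=\Delta_1+\nu\Delta_2$, and let $P$ be the positive root of

$$
P\,(P+\nu\Delta_2-\tau_*)=W\tau_* .
$$

Evaluating the left side at $\tau_*$ and at $\tau_*+\Delta_1$ gives $\tau_*<P<\tau_*+\Delta_1$. Define $\tau^\circ$ by the first of the identities

$$
\tau^\circ\tau_*=P+\nu\Delta_2,\qquad(\tau^\circ-1)P=W, \tag{2}
$$

from which the second follows. Then $\tau^\circ$ is the positive root of $\tau_*\tau^2-(\tau_*+\nu\Delta_2)\tau-\Delta_1$. Hence, for $\tau>0$, condition (1) is equivalent to $\tau>\tau^\circ$.

### 3.1 Stability analysis

Let $A_d=e^{A_0\Delta_2}$ and $B_d=\int_0^{\Delta_2}e^{A_0t}B_0\,dt$. As $\Delta_2\to0$, we have $\Delta_2^{-i-1}(A_d-I)^iB_d\to A_0^iB_0$. Thus $[B_d,\dots,A_d^{\nu-1}B_d]$ has rank $n$ for small $\Delta_2$. This rank condition guarantees a deadbeat gain, that is, a matrix $K_0$ with $(A_d+B_dK_0)^\nu=0$ (see O'Reilly, 1981).

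Consider the policy $v_k=K_0\xi(t_k)$, with $t_0=0$ and

$$
t_{k+1}-t_k=\begin{cases}\Delta_2,&\text{if attempt $k$ succeeds},\\ P,&\text{if attempt $k$ is the first of a run of failures},\\ \Delta_1,&\text{otherwise}.\end{cases} \tag{3}
$$

After $\nu$ consecutive successes, $\xi$ vanishes at the next attempt. One more success is needed to reset the held input to zero.

**Proposition 1.** Let Assumption 2 hold. Let $\Delta_1^2/\tau_*\le\Delta_2\le\tau_*$, with $\Delta_2$ small enough for $K_0$ to exist. Then policy (3) is admissible and tolerates every $\tau>\tau^\circ$. With $P$ replaced by $\Delta_1$, it tolerates every $\tau>1+W/\tau_*$. □

### 3.2 Attack analysis

Let $z(t)=(\xi(t),u(t^-))$, with $u(0^-)=0$, and

$$
\mathcal A=\begin{bmatrix}A_0&B_0\\0&0\end{bmatrix},\qquad E=\begin{bmatrix}0\\I\end{bmatrix},\qquad\mathcal C=[\,C\ \ 0\,].
$$

Each success adds a vector of $\operatorname{Im}E$ to $z$. During a DoS interval that starts at $h$, we have $z(h+s)=e^{\mathcal As}z(h)$.

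Let $\mathcal V$ be the subspace of those $z$ for which $e^{\mathcal As}z$ is bounded on $s\ge0$, and let $d(z)$ be the distance from $z$ to $\mathcal V$. The letter $c$ denotes positive constants that may change from line to line. They depend only on the process, on $\tau_*$, and on the parameters $\theta,\sigma$ below.

The first lemma says that $\nu$ packets cannot move $y$ quickly without leaving a large state behind.

**Lemma 1.** Let $\ell$ be sufficiently small. If $0<r'-r\le\ell$ and $[r,r'[$ contains at most $\nu$ successes, then

$$
\|y(r')-y(r)\|\le c\,\ell\,\big(\|z(r)\|+\|z(r')\|\big).\qquad\square
$$

The next two lemmas say that the controller must leave $\mathcal V$ to make progress, and that a DoS interval amplifies any such departure.

**Lemma 2.** In suitable coordinates for $\xi$, which we use from now on, $\|z\|\le c\,(\|\xi\|+d(z))$ and

$$
\|\xi(t)\|\ge\|\xi(t')\|-c\int_{t'}^td(z(s))\,ds\qquad(t\ge t').\qquad\square
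$$

**Lemma 3.** Fix $\theta>0$. There are $a\in\,]0,1]$ and $\ell_1>0$ with the following property. For every $z$ and every $L\ge\tau_*$, there is $s\in[L,(1+\theta)L]$ such that

$$
\|\mathcal Ce^{\mathcal As'}z\|\ge a\max\big\{\|e^{\mathcal As'}z\|,\ L^{2-p}d(z)\big\}\qquad\text{for all }s'\in[s,s+\ell_1].\qquad\square
$$

To keep track of Assumption 1 with $\tau=1+\varepsilon$, $\varepsilon>0$, define the attacker's *reserve*

$$
b(t)=3\tau_*+\frac{t-|\Xi(t)|}{\varepsilon}-|\Xi(t)| .
$$

If $b\ge0$ at all times and all $\tau_j\ge\tau_*$, the DoS sequence belongs to $\mathcal D(3\varepsilon\tau_*,1+\varepsilon)$.

**Definition 2.** A policy *concedes $(\varepsilon,\ell,q)$-windows* if the following holds after any history. Given a DoS interval starting at $h$ and a planned length $s\ge\tau_*$, the attacker can end the interval at some $r\in[h+s,h+s+\ell]$ and leave the channel free until some $r'\in\,]r,r+\ell]$, in such a way that $[r,r'[$ contains at most $\nu$ attempts and

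$$
b(r')\ge b(h)-s+q\tau_* .\qquad\square
$$

**Proposition 2.** Let Assumption 2 hold and fix $\sigma\in\,]0,1]$. There is $\ell_0>0$, depending only on $A,B,\tau_*,\sigma$, with the following property. Suppose that $\ell\le\ell_0$ and that one of these conditions holds:

- **(A)** The policy concedes $(\varepsilon,\ell,1+\sigma)$-windows.
- **(B)** The policy concedes $(\varepsilon,\ell,1)$-windows, its successes are at least $\sigma\varepsilon\tau_*$ apart, and $\tau_*$ is regular.

Then, from every $x(0)$ with $\xi(0)\ne0$, some DoS sequence in $\mathcal D(3\varepsilon\tau_*,1+\varepsilon)$ defeats the policy. □

Combining the two propositions gives the exact threshold.

**Theorem 1.** Let Assumption 2 hold, let $\tau_*$ be regular, and fix $M\ge1$. There is $\bar\Delta>0$ such that the following statements hold whenever $0<\Delta_2\le\bar\Delta$ and $0<\Delta_1\le M\Delta_2$.

1. If (1) holds, then policy (3) is admissible and tolerates $\tau$.
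2. If (1) fails, then no admissible policy tolerates $\tau$. Indeed, every admissible policy is defeated, from every $x(0)$ with $\xi(0)\ne0$, by some DoS sequence in $\mathcal D(3W,\tau)$. □

**Remark 2.** The threshold does not depend on the pole locations, although $\bar\Delta$ does. By (2),

$$
\tau^\circ-1=\frac{\Delta_1+\nu\Delta_2}{\tau_*}+O(\Delta_2^2).
$$

Starting from $\Delta_1=\Delta_2$, arbitrarily fast retransmission therefore removes only about a fraction $1/(\nu+1)$ of this margin. The pause in (3) accounts for the second-order improvement over $1+W/\tau_*$. □

**Remark 3.** If $A$ has no eigenvalue on the imaginary axis, even convergence to zero cannot be guaranteed at or below the threshold. Above it, $\xi$ is brought to zero in finite time. The gain $K_0$ and the overshoot may be very large, and we make no claim about robustness to disturbances. □

## 4. Rate budgets and resilient control logics

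A transmitter may be limited in its average rate and still be able to send short bursts. We model this by a constraint of the type introduced by Cruz (1991).

**Definition 3.** A policy has *budget $(N,R)$*, with $N\ge1$ and $R>0$, if

$$
k-i+1\le N+R\,(t_k-t_i)\qquad\text{for all }i\le k,
$$

whatever the initial state and the outcomes. It has a *fixed schedule* if its attempt times do not depend on the outcomes. Its control values may still depend on them. □

Let $\tau_{\rm ad}(R)$ be the infimum of the values of $\tau$ tolerated by policies with budget $(N,R)$. Let $\tau_{\rm fix}(R)$ be the same infimum over those with a fixed schedule.

**Theorem 2.** Under Assumption 2, for every $\tau_*>0$ and $N\ge1$,

$$
\lim_{R\to\infty}R\tau_*\big(\tau_{\rm fix}(R)-1\big)=\nu+1,\qquad
\lim_{R\to\infty}R\tau_*\big(\tau_{\rm ad}(R)-1\big)=\max\{1,\ \nu+2-N\}.\qquad\square
$$

**Remark 4.** To first order, bursts are useless to a fixed schedule. For an adaptive logic, each extra unit of burst allowance lowers the constant by one, until it no longer depends on the process. The second limit is attained by retrying at rate $R$ and spending the allowance as soon as a packet gets through. □

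**Remark 5.** In Propositions 1 and 2 of De Persis and Tesi (2013), all waiting times are at least $\Delta_1$, with equality during DoS. A long DoS interval then forces $\Delta_1\ge1/R$, so these logics have budget $(1,R)$. By Theorem 2, they tolerate no more DoS than periodic sampling, to first order. Their benefit lies in saving transmissions when there is no attack. □

## 5. Conclusions

For the processes considered here and fast sampling, we have found the exact limit that a finite sampling rate places on DoS tolerance. We have also found the asymptotic value of adapting the schedule to DoS.

Several questions remain. We have not estimated $\bar\Delta$. We do not know the exact threshold for slow sampling, for non-regular $\tau_*$, or when $m$ does not divide $n$. Randomized policies and disturbances lie outside the present analysis.

## Appendix A. Proofs

**Proof of Proposition 1.** The policy is admissible because $P>\tau_*\ge\Delta_1$. By (2) and $\Delta_1^2\le\Delta_2\tau_*$,

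$$
(\tau^\circ-1)\tau_*=\frac{W\tau_*}{P}\ge\frac{(\Delta_1+\Delta_2)\tau_*}{\tau_*+\Delta_1}\ge\Delta_1 . \tag{4}
$$

Suppose that attempts $0,\dots,k-1$ contain no $\nu+1$ consecutive successes. Group the failed ones according to the DoS interval that contains them. Each group consists of consecutive attempts. Let $s$ be the time between its first and last attempts.

Charge to each group the time $s$ and the wait after its last attempt. If the group opens a run of failures, also charge to it the waits after the successes that follow this run, which total at most $\nu\Delta_2$. The charges cover $[0,t_k]$, except for an initial stretch of length at most $\nu\Delta_2$. There are three kinds of groups.

- A single attempt that opens a run is charged at most $P+\nu\Delta_2=\tau^\circ\tau_*$.
- A larger group that opens a run has $s\ge P$. It is charged at most $s+W=s+(\tau^\circ-1)P\le\tau^\circ s$.
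- Any other group is charged $s+\Delta_1\le\tau^\circ\max\{s,\tau_*\}$, by (4).

The DoS interval of each group has length at least $\max\{s,\tau_*\}$. All these intervals lie in $[0,t_k]$, except possibly the last, of which a length at least $s$ does. Hence

$$
t_k\le\nu\Delta_2+\tau^\circ\big(|\Xi(t_k)|+\tau_*\big).
$$

With Assumption 1 this gives

$$
t_k\le\bar t:=\frac{\nu\Delta_2+\tau^\circ(\kappa+\tau_*)}{1-\tau^\circ/\tau}.
$$

Thus $\nu+1$ consecutive successes are completed by time $\bar t$. From then on $\xi=0$ and $u=0$, and the remaining modes decay exponentially. On $[0,\bar t]$, write $K_0\xi=Kx$. Gronwall's inequality, applied to $\max_{[0,t]}\|x\|$, gives $\|x(t)\|\le e^{(\|A\|+\|BK\|)t}\|x(0)\|$. This proves the first claim.

If $P$ is replaced by $\Delta_1$, each group is charged at most $s+W\le(1+W/\tau_*)\max\{s,\tau_*\}$, and the same argument applies. ∎

**Proof of Lemma 1.** By the definition of $C$,

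$$
\mathcal C\mathcal A^iE=0\quad(0\le i<\nu),\qquad\mathcal C\mathcal A^\nu E=I. \tag{5}
$$

The vector $w=z(r')-e^{\mathcal A(r'-r)}z(r)$ lies in $\sum_i\operatorname{Im}(e^{\mathcal As_i}E)$, for some distinct $s_0,\dots,s_{\nu-1}\in[0,\ell]$. Let $D_i$ be the divided difference of $s\mapsto e^{\mathcal As}E$ at $s_0,\dots,s_i$. Then $w=\sum_{i<\nu}D_if_i$ for some vectors $f_i$, and $D_i=\mathcal A^iE/i!+O(\ell)$ uniformly in the nodes.

The matrix $[E,\dots,\mathcal A^{\nu-1}E]$ has full column rank, so $\|f_i\|\le c\|w\|$ for small $\ell$. By (5), $\mathcal CD_i=O(\ell)$, and hence $\|\mathcal Cw\|\le c\ell\|w\|$. The claim follows from

$$
y(r')-y(r)=\mathcal Cw+\mathcal C\big(e^{\mathcal A(r'-r)}-I\big)z(r).\qquad∎
$$

**Proof of Lemma 2.** Assumption 2(ii) says that $\mathcal V\cap\operatorname{Im}E=\{0\}$. Hence $\|\xi\|+d(z)$ is a norm, which gives the first inequality in any coordinates. Also, the projection $\pi:z\mapsto\xi$ is injective on $\mathcal V$.

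Since $\mathcal A$ has no eigenvalue with negative real part, its restriction to $\mathcal V$ is diagonalizable with purely imaginary spectrum. It is therefore skew-symmetric for some inner product. Transport this inner product to $\pi\mathcal V$, extend it to $\mathbb R^n$, and take orthonormal coordinates. We obtain a skew-symmetric $\Omega$ such that $\pi\mathcal A-\Omega\pi$ vanishes on $\mathcal V$.

Thus $\|\dot\xi-\Omega\xi\|\le c\,d(z)$ almost everywhere. Since $e^{\Omega t}$ is orthogonal, variation of constants gives the second inequality. ∎

**Proof of Lemma 3.** Let $s$ maximize $\|\mathcal Ce^{\mathcal As}z\|$ on $\mathcal I=[L,(1+\theta)L]$, and call the maximum $Q$. By (5), the block matrix $[\mathcal C\mathcal A^{i+j}E]_{i,j=0}^\nu$ is invertible. Its size is $n+m$, so $(\mathcal A,\mathcal C)$ is observable. Each point of $\mathcal I$ lies in a subinterval of length $\theta\tau_*$. Therefore

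$$
\|e^{\mathcal At}z\|\le cQ\qquad(t\in\mathcal I). \tag{6}
$$

The same bound holds for each spectral component $z_\lambda$ of $z$.

If $\operatorname{Re}\lambda>0$, applying $e^{-\mathcal AL}$ gives $\|z_\lambda\|\le cQ/L^2$.

If $\operatorname{Re}\lambda=0$, then $t\mapsto e^{(\mathcal A-\lambda I)Lt}z_\lambda$ is a polynomial of degree less than $n+m$, bounded by $cQ$ on $[1,1+\theta]$. Its coefficients are thus bounded by $cQ$. In particular $\|(\mathcal A-\lambda I)z_\lambda\|\le cQ/L$, so $z_\lambda$ is within $cQ/L$ of $\ker(\mathcal A-\lambda I)$. When $p=0$, the only such eigenvalue is $\lambda=0$. It is semisimple, so this distance is zero.

These kernels span the complexification of $\mathcal V$. Hence $L^{2-p}d(z)\le cQ$. Finally, for small $\ell_1$ and $s'\in[s,s+\ell_1]$, (6) gives $\|e^{\mathcal As'}z\|\le cQ$ and $\|\mathcal Ce^{\mathcal As'}z\|\ge Q/2$. ∎

**Proof of Proposition 2.** Definition 2 implies $\varepsilon\tau_*\le\ell$. We take $\ell_0\le\min\{\ell_1,\tau_*\}$ and reduce it finitely many times below. Lemma 3 is used with $\theta=\sigma/(2+\sigma)$.

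Under (B), the matrix $\mathcal Ce^{\mathcal A\tau_*}E=g(\tau_*)$ is invertible. After reducing $a$ and $\ell_1$, continuity and homogeneity give $\gamma_0>0$ such that

$$
\|\mathcal Ce^{\mathcal As'}z\|\ge a\max\{\|e^{\mathcal As'}z\|,\|z\|\}\quad\text{if }\|\xi\|\le\gamma_0\|z\|,\ s'\in[\tau_*,\tau_*+\ell_1]. \tag{7}
$$

We construct the DoS intervals one at a time, ending each as in Definition 2. Put $r''=r'$ under (A), and $r''=r'+\sigma\varepsilon\tau_*$ under (B). Let $\beta$ be the value of $b(r'')$ if the channel stays free until $r''$. In both cases,

$$
\beta\ge b(h)-s+(1+\sigma)\tau_* . \tag{8}
$$

Put $\rho=\|y(r)\|$ and $J=\beta^p\rho$. We shall maintain

$$
\rho\ge a\|z(r)\|>0,\qquad\beta\ge(2+\sigma)\tau_*, \tag{9}
$$

and ensure that $J$ never decreases from one interval to the next.

*Step 1: long intervals.* Suppose that $b(h)\ge(2+\sigma)\tau_*$ and $z(h)\ne0$. A *long interval* starts at $h$ and has the planned length $s$ given by Lemma 3 for $z(h)$ and $L=b(h)/2$. Then

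$$
b(h)-s\ge\frac{1-\theta}{2}\,b(h)=\frac{b(h)}{2+\sigma}\ge\tau_* .
$$

So $b$ stays nonnegative during the interval. By Lemma 3 and (8), condition (9) holds afterwards, and $\beta\ge b(h)/3$. The new value of $J$ satisfies

$$
J_{\rm new}\ge\frac a6\,b(h)^2\,d(z(h)). \tag{10}
$$

The attack begins with a long interval at $h=0$.

Now suppose that an interval has ended and (9) holds. Lemma 1 gives $\rho\le\|y(r')\|+c\ell(\rho/a+\|z(r')\|)$. For small $\ell_0$, there is thus a constant $c_1$ such that

$$
\rho\le c_1\big(\|\xi(r')\|+\ell\|z(r')\|\big). \tag{11}
$$

*Step 2: short intervals, used only under (B).* Let $\gamma=\min\{\gamma_0,a/(2c_1)\}$, and take $\ell_0\le\gamma$. Suppose that $\|\xi(r')\|\le\gamma\|z(r')\|$. This occurs, for example, one packet before the end of a deadbeat sequence. Then (11) gives $\rho\le a\|z(r')\|$.

Start the next interval at $r'$, with planned length $\tau_*$. Since $b(r')=\beta-\sigma\tau_*\ge2\tau_*$, the reserve stays nonnegative. By (7) and (8), condition (9) is preserved, and neither $\rho$ nor $\beta$ decreases.

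*Step 3: waiting.* In all other cases, leave the channel free until $r''$. We claim that, for a constant $c_2$,

$$
\rho\le c_2\big(\|\xi(r'')\|+\ell\,d(z(r''))\big). \tag{12}
$$

Under (A), this follows from (11) and Lemma 2. Under (B), we have $\|z(r')\|<\|\xi(r')\|/\gamma$, so $\rho\le2c_1\|\xi(r')\|$. The interval $[r',r''[$ has length at most $\ell$ and contains at most one success. On it, $\|z\|$ is therefore at most $c(\|z(r')\|+\|z(r'')\|)$, and

$$
\|\xi(r')\|\le\|\xi(r'')\|+c\ell\big(\|\xi(r')\|/\gamma+\|z(r'')\|\big).
$$

For small $\ell_0$, the term in $\xi(r')$ is absorbed on the left. Lemma 2 then gives (12).

Consider the trajectory obtained by leaving the channel free forever. Suppose that some $h\ge r''$ satisfies

$$
b(h)^2\,d(z(h))\ge6J/a . \tag{13}
$$

Then start a long interval at such an $h$. This is allowed because $b(h)\ge\beta$. By (10), $J$ does not decrease.

If there is no such $h$, the attack stops. For $t\ge r''$ we then have $\dot b=1/\varepsilon$, so $\int_{r''}^\infty b^{-2}\,dt=\varepsilon/\beta$. By (12) and Lemma 2,

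$$
\|\xi(t)\|\ge\frac{\rho}{c_2}-\frac{6J}{a}\Big(\frac{\ell}{\beta^2}+\frac{c\,\varepsilon}{\beta}\Big)\ge\Big(\frac1{c_2}-c\,\ell\Big)\rho . \tag{14}
$$

The last step uses $J=\beta^p\rho$, $p\le1$, $\beta\ge2\tau_*$ and $\varepsilon\tau_*\le\ell$. For small $\ell_0$, the state stays away from zero and the policy is defeated.

*Step 4: conclusion.* If the attack never stops, the end times $r$ tend to infinity, while $\beta^p\|y(r)\|$ stays above a positive constant. Since $\beta\le3\tau_*+(r+2\ell)/\varepsilon$, the quantity $r^p\|x(r)\|$ does not tend to zero.

In both cases $b\ge0$ throughout and all intervals last at least $\tau_*$. So the sequence lies in $\mathcal D(3\varepsilon\tau_*,1+\varepsilon)$. ∎

**Proof of Theorem 1.** The first statement follows from Proposition 1, once $\bar\Delta\le\tau_*/M^2$ is small enough for $K_0$ to exist.

For the second, let $\varepsilon=\tau^\circ-1$. By (2),

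$$
\varepsilon\tau_*=(P-\tau_*)+\nu\Delta_2<W,\qquad W/\varepsilon=P .
$$

We show that every admissible policy concedes $(\varepsilon,W,1)$-windows. Given $h$ and $s$, let $h+s+\delta$ be the first attempt not before $h+s$, with $\delta=\infty$ if there is none. It is determined by the earlier outcomes.

If $\delta\ge P-\tau_*$, take $r=h+s$ and $r'=r+\varepsilon\tau_*$. The $(\nu+1)$-th attempt after $r$ comes no earlier than $r+\delta+\nu\Delta_2\ge r'$. Also $b(r')=b(h)-s+\tau_*$.

If $\delta<P-\tau_*$, jam that attempt as well. Take

$$
\eta=\frac{\varepsilon(P-\tau_*-\delta)}{1+\varepsilon},\qquad r=h+s+\delta+\eta,\qquad r'=h+s+\delta+W .
$$

Then $\eta>0$ and $\delta+\eta<P-\tau_*<\Delta_1$. The next attempt comes no earlier than $h+s+\delta+\Delta_1$, so the $(\nu+1)$-th comes no earlier than $r'$. Moreover,

$$
b(r')-b(h)=-s-\delta-\eta+\frac{W-\eta}{\varepsilon}=-s+\tau_* .
$$

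Finally, let $\sigma=1/(M+\nu)$. Then $\sigma\varepsilon\tau_*\le\sigma W\le\Delta_2$, so (B) holds. Proposition 2 applies when $(M+\nu)\bar\Delta\le\ell_0$. It remains to note that $\mathcal D(3\varepsilon\tau_*,\tau^\circ)\subseteq\mathcal D(3W,\tau)$ for $\tau\le\tau^\circ$. ∎

**Proof of Theorem 2.** *Upper bounds.* Periodic sampling at rate $R$ has budget $(1,R)$. The last claim of Proposition 1 gives $\tau_{\rm fix}(R)\le1+(\nu+1)/(R\tau_*)$ for large $R$.

For $\tau_{\rm ad}$, use (3) with

$$
\Delta_1=\frac1R,\qquad\Delta_2=\max\Big\{\frac{\nu+1-N}{\nu R},\ \frac1{R^2\tau_*}\Big\},
$$

and stop transmitting after $\nu+1$ consecutive successes. Stopping does not change the trajectory.

The budget requires every sum of consecutive terms $1-R(t_{k+1}-t_k)$ to be at most $N-1$. A retry contributes $0$. A run of successes contributes at most $\nu$ terms, each at most $(N-1)/\nu$. Any two such runs are separated by a pause, which contributes $1-RP\le-(N-1)$ for large $R$. So the budget is respected. Proposition 1 now gives

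$$
R\tau_*(\tau_{\rm ad}(R)-1)\le RW\longrightarrow\max\{1,\nu+2-N\}.
$$

*Lower bounds.* Let $\ell=R^{-1/2}$, and let $e=h+s$ be the planned end of a DoS interval. We look for an interval $]t',t'+w[\,\subseteq[e,e+\ell]$ that contains at most $\nu$ attempts when the jamming is prolonged through $t'$. Three choices are available.

1. Take any policy, and consider its attempts in $[e,e+\ell]$ when all of them fail. There are at most $N+R\ell$, so they leave an empty gap of length $w=\ell/(N+R\ell+1)\sim1/R$. By causality, the gap stays empty if the channel is freed inside it.
2. Take any policy with $N<\nu+1$, and let $w=(\nu+2-N)/R$. Let $t'$ be the first attempt in $[e,e+w[$, or $t'=e$ if there is none. The budget forces any $\nu+2$ consecutive attempts to span at least $w$.
3. Take a fixed schedule, and cut $[e,e+\ell]$ at every $(\nu+1)$-th attempt in it. Each piece has at most $\nu$ attempts in its interior. The longest has length at least $w=\ell/\big(1+(N+R\ell)/(\nu+1)\big)\sim(\nu+1)/R$.

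In each case, end the DoS interval just after $t'$, and put $r'=t'+w$. Fix $\sigma\in\,]0,1]$, and let $\varepsilon=w/((1+2\sigma)\tau_*)$. The prolongation costs at most $\ell$ in reserve, and the free interval earns arbitrarily close to $(1+2\sigma)\tau_*$. Thus (A) holds for large $R$, uniformly over the policies concerned.

By Proposition 2, every tolerated $\tau$ satisfies $\tau-1>w/((1+2\sigma)\tau_*)$. Let $R\to\infty$ and then $\sigma\to0$. ∎

## Appendix B. Generic multi-input processes

The requirement that $m$ divide $n$ can be removed from Theorem 2.

**Proposition 3.** Let $n>m$ and $\nu=\lceil n/m\rceil$. Suppose that $A$ has no eigenvalue on the imaginary axis, that $\Gamma_\nu$ has rank $n$, and that $\Gamma_{\nu-1}$ has full column rank and no eigenvector of $A_0$ in its complex range. Then the conclusions of Theorem 2 hold. □

These conditions hold for almost every $(A,B)$ with $n>m$. Indeed, if $A_0$ has distinct eigenvalues, then in modal coordinates every maximal minor of $\Gamma_{\nu-1}$, and some maximal minor of $\Gamma_\nu$, is a nonzero polynomial in $B_0$. To see this, assign each mode to one input so as to obtain Vandermonde blocks.

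*Proof.* Here $p=0$ and $\mathcal V=\ker\mathcal A$. Choose $C$ with $\ker C=\operatorname{Im}\Gamma_{\nu-1}$. Then $(A_0,C)$ is observable, by the Hautus test.

Proposition 1 uses only the rank of $\Gamma_\nu$. Lemma 1 uses only the first part of (5) and the rank of $\Gamma_{\nu-1}$. Lemma 2 holds because $B_0$ is injective.

Lemma 3 remains valid for those $z=(\xi,u)$ with $u=0$ or $\|\xi\|\le L^2d(z)$. To prove this, write $z=z_0+(\zeta,0)$ with $z_0\in\mathcal V$. The output is $\mathcal Cz_0+Ce^{A_0t}\zeta$. Since $A_0$ is invertible and $(A_0,C)$ is observable, the second term is constant on an interval only if $\zeta=0$. Hence $\|e^{A_0t}\zeta\|\le cQ$ on $\mathcal I$, and

$$
L^2d(z)\le L^2\|\zeta\|\le cQ .
$$

If $u=0$, then $z_0=0$. Otherwise Lemma 2 gives $\|z_0\|\le c(\|\xi\|+d(z))+\|\zeta\|\le cQ$. So (6) holds, and the lemma follows as before.

It remains to check case (A) of Proposition 2. The first interval has $u=0$. For the later ones, require $b(h)^2d(z(h))\ge4\|\xi(h)\|$ in addition to (13), so that the restricted lemma applies.

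Suppose that no $h\ge r''$ meets both requirements. Since $J=\rho$ and $a\le1$, we then have $b^2d(z)<6J/a$ whenever $\|\xi\|\le\rho$. Fix $t\ge r''$ with $\|\xi(t)\|<\rho$. Apply Lemma 2 from the last time in $[r'',t]$ at which $\|\xi\|=\rho$, or from $r''$ if there is none. This gives (14) with $\min\{1,1/c_2\}$ in place of $1/c_2$. The rest of that proof, and the proof of Theorem 2, are unchanged. ∎
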